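\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\title{A Short Proof of the Token-Forwarding Lower Bound\\
against a Strong Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $k$-gossip, each of $n$ nodes has to obtain each of $k \le n$
tokens. We consider token-forwarding algorithms that broadcast at most
one token per node per round. They face a strong adversary, which sees
the broadcasts of a round and then picks a connected network for it.
Dutta, Pandurangan, Rajaraman, and Sun proved that such algorithms
need $\Omega(nk/\log n)$ rounds if every token starts at a single
node. They proved the same bound, with high probability, if each node
starts with each token independently with probability $3/4$. Haeupler
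and Kuhn later streamlined the argument.

We give a simpler proof. It keeps the union bound at the center of the
earlier proofs, and replaces the remaining steps by a greedy path and
a choice of the more frequent of two colors. The proof covers all
initial distributions at once: if $M$ node-token pairs are missing at
the start, then at least $M/(60\log_2 n)$ rounds are needed. This holds
for centralized and randomized algorithms, even when the network is a
path in every round.
\end{abstract}

\section{Introduction}

When the links of a network keep changing, a node may have to speak
without knowing who will hear it. Kuhn, Lynch, and Oshman~\cite{KLO}
capture this difficulty with an adversary that rewires the network in
every round and is required only to keep it connected. A basic task in
their model is $k$-gossip, in which $k$ tokens must reach all $n$
nodes. Flooding the tokens one after another takes $O(nk)$ rounds. The
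main theorem of Dutta, Pandurangan, Rajaraman, and Sun~\cite{DPRS} says
that no token-forwarding algorithm improves on this by more than a
logarithmic factor, provided that the adversary sees the broadcasts
before it chooses the links. This paper gives a short proof of that
theorem.

\subsection{Our results}

We work in the online model of~\cite{DPRS}: there are $k \le n$ tokens,
a message carries at most one token, and the adversary is strong.
Algorithms may be centralized and randomized. Logarithms are to base
$2$.
\begin{itemize}
\item
From any initial distribution with $M$ missing node-token pairs, the
adversary can force every token-forwarding algorithm to take at least
$M/(60\log n)$ rounds, using only paths as networks
(Theorem~\ref{thm:main}).
\item
Both forms of the $\Omega(nk/\log n)$ bound
in~\cite[Theorems 3 and 5]{DPRS} follow by evaluating $M$
(Corollary~\ref{cor:main}). One is for tokens that start at a single
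node each. The other holds with high probability for the random
distribution of density $3/4$.
\end{itemize}
The idea is to color the node-token pairs red and blue, without looking
at the initial distribution, so that the adversary can slow down the
delivery of {\em either}\/ color. Whatever the distribution turns out
to be, one of the colors contains half of the missing pairs.

\subsection{Related work}

The model and the notion of a free edge come from~\cite{KLO}, where an
$\Omega(n\log k)$ lower bound is proved. The proof in~\cite{DPRS} first
treats the random initial distribution. It relates the components
formed by free edges to ``half-empty configurations'' and rules out
large configurations by a union bound. It then passes to tokens that
start at single nodes by way of Hall's theorem, a simulation of one
algorithm by another, and several case distinctions. The later version
with Viola~\cite{DPRSV} takes the same route.

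The simplest earlier proof that we know, and the closest to ours, is
that of Haeupler and Kuhn~\cite[Section 4.1]{HK}. They avoid the
reduction by crediting each node with a random set of extra tokens and
tracking a potential that counts tokens held or credited. The random
sets must satisfy two conditions. The free edges must always form few
components, which follows from the union bound. The initial potential
must also stay well below $nk$, which follows from a tail estimate when
$nk$ is large and nodes start with at most $k/2$ tokens on average.
Ahmadi et al.~\cite{AKKMP} use this version to bound message
complexity.

We borrow two things from these proofs. The calculation in
Lemma~\ref{lem:color} is the union bound of~\cite{DPRS,HK}, applied to
two colors; it follows the pattern of Erd\H{o}s's bound on Ramsey
numbers~\cite{Erdos}. The idea of measuring progress only on a fixed set
of pairs, with the corresponding definition of a free edge, is
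from~\cite{HK}.

The simplification lies in the other steps. Treating the two colors
symmetrically removes the second condition of~\cite{HK}. With it go the
tail estimate, the balancing of constants between two events, and the
hypotheses on $nk$ and on the initial distribution. In addition, our
adversary neither forms nor joins components. It walks greedily through
the nodes, and the places where it gets stuck are the set that the
union bound controls. This walk is the folklore proof of the undirected
case of the Gallai--Milgram path cover theorem~\cite{GM}.

Other settings behave differently. See~\cite{HKa} for algorithms that
use network coding, and~\cite{AALPR} for oblivious adversaries.

\section{Model and problem statement}

This section recalls the online model of~\cite{DPRS} and fixes
notation.

\smallskip
\noindent{\sl The $k$-gossip problem.}
There are $n \ge 2$ nodes and $k$ tokens, where $1 \le k \le n$. An
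initial distribution gives every node a subset of the tokens. A
{\em pair}\/ $(v,t)$ consists of a node and a token, and it is
{\em missing}\/ as long as $v$ does not hold $t$. The problem is solved
once no pair is missing.

\smallskip
\noindent{\sl The online model.}
A round has three steps. First, each node $v$ selects a token $t_v$
that it holds. Next, the {\em strong adversary}, which knows the initial
distribution and sees the selections, chooses a connected undirected
graph on the nodes. Last, each $v$ broadcasts $t_v$ to its neighbors.
We say that an edge $uv$ {\em delivers}\/ the two pairs $(u,t_v)$ and
$(v,t_u)$.

As in~\cite{DPRS}, silence is represented by one extra blank token that
all nodes hold from the start. The number of pairs is therefore
\[
N = n(k+1) \le n^3 .
\]

\smallskip
\noindent{\sl Token-forwarding algorithms.}
In a token-forwarding algorithm, a missing pair stays missing until an
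edge delivers it. We assume nothing about how the tokens $t_v$ are
selected. In particular, the selection may use coin tosses and the
entire history of all nodes.

\section{Lower bound for online token-forwarding algorithms}

We begin with the adversary, then supply the coloring that it needs,
and finally count rounds.

\smallskip
\noindent{\em Adversary:}
Before the first round, the adversary colors each of the $N$ pairs red
or blue, and declares the pairs of one color {\em guarded}. In a given
round, a possible edge $uv$ is {\em free}\/ if $t_u = t_v$, or if
neither $(u,t_v)$ nor $(v,t_u)$ is guarded. Since nodes hold the tokens
that they select, a free edge never delivers a missing guarded pair.

The network of each round is a path, grown from an arbitrary node until
it contains all nodes. At each step the adversary extends the path from
its last node to an unvisited node. It uses a free edge if it can, and
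an arbitrary edge otherwise.

\begin{lemma}
\label{lem:color}
Let $s = \lceil 5\log N\rceil + 1$. There is a coloring such that,
whichever color is guarded and whichever tokens are selected, any $s$
nodes include two that form a free edge.
\end{lemma}

\begin{proof}
Color the pairs by independent fair coins. Nodes that select the same
token form a free edge, so only distinct tokens need to be considered.
Fix the guarded color and a set of $s$ selections
$(v_1,t_1),\dots,(v_s,t_s)$ with distinct nodes and distinct tokens.
There are at most $2\binom{N}{s} \le N^s$ such choices. The pairs
$(v_i,t_j)$ are all different, so the $\binom{s}{2}$ edges $v_iv_j$ are
free independently, each with probability $1/4$. Hence the coloring
fails with probability at most
\[
N^s\,(3/4)^{\binom{s}{2}}
\;\le\; \Bigl(N\,(3/4)^{\frac52\log N}\Bigr)^{s} \;<\; 1,
\]
where the last step uses $(3/4)^{5/2} < 1/2$.
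\end{proof}

\begin{theorem}
\label{thm:main}
Let $n \ge 2$ and $1 \le k \le n$. For every initial distribution with
$M$ missing pairs, there is a strong adversary, using only paths,
against which every execution of every token-forwarding algorithm for
$k$-gossip takes at least $M/(60\log n)$ rounds.
\end{theorem}

\begin{proof}
The adversary takes the coloring of Lemma~\ref{lem:color} and guards a
color that contains at least $M/2$ of the missing pairs.

Consider the path of any round. Call a node {\em stuck}\/ if it forms a
free edge with no later node of the path. No two stuck nodes form a
free edge, so at most $s-1$ nodes are stuck. The last node is stuck,
and by the greedy rule so is the earlier endpoint of every non-free
edge of the path. The path thus has at most $s-2 < 5\log N$ non-free
edges.

It follows that a round delivers fewer than $10\log N \le 30\log n$
missing guarded pairs. At least $M/2$ such pairs must be delivered,
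which gives the bound.
\end{proof}

To recover the statements of~\cite{DPRS}, it remains only to count the
missing pairs in their two kinds of initial distribution.

\begin{corollary}
\label{cor:main}
Let $n \ge 2$ and $1 \le k \le n$. Against a strong adversary, the
following hold for every online token-forwarding algorithm for
$k$-gossip and every outcome of its coin tosses.
\begin{enumerate}
\item[(a)]
If every token starts at exactly one node, the algorithm takes at least
$(n-1)k/(60\log n)$ rounds.
\item[(b)]
If each node starts with each token independently with probability
$3/4$, then with probability at least $1-e^{-nk/32}$ over the initial
distribution, the algorithm takes at least $nk/(480\log n)$ rounds.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a) we have $M = (n-1)k$. In (b), $M$ is binomial with mean
$\mu = nk/4$. The Chernoff bound $\Pr[M \le \mu/2] \le e^{-\mu/8}$ shows
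that $M > nk/8$ with the stated probability. Now apply
Theorem~\ref{thm:main}.
\end{proof}

In~\cite{DPRSV} the bound is stated as $\Omega(n + nk/\log n)$, and the
extra term is immediate. Some token is missing at $M/k$ or more nodes.
A fixed path that lists those nodes last forces at least $M/k$ rounds,
and $M/k = \Omega(n)$ in (a) and, with the same probability as above,
in (b).

\section{Conclusion and open questions}

One two-coloring and one greedy path suffice to show that a strong
adversary can hold token forwarding to an average of $O(\log n)$ new
pairs per round over a complete execution, from any initial
distribution of $k \le n$ tokens. The argument does not narrow the
logarithmic gap between this bound and flooding. It also still obtains
its coloring by the probabilistic method. A coloring as in
Lemma~\ref{lem:color} has no monochromatic $s \times s$ block of nodes
and tokens, so for $k = n$ an explicit one would be an explicit
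bipartite Ramsey graph with $s = O(\log n)$. It would be interesting to
know whether a simple explicit adversary can force
$\Omega(nk/\log n)$ rounds without such an object.

\end{document}
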